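# The Leave-One-Out Optimism of Large-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Golub–Heath–Wahba formula implies that the clipped leave-one-out predictions of ridge regression differ from the clipped fitted values, in total, by at most twice the trace of the hat matrix. We determine what replaces this trace for kernel large-margin classifiers. A large eigenvalue $\mu$ of $\mathbf K/(n\lambda)$ contributes order $1$ under least squares, $\log\log\mu$ under the squared hinge loss, $\log\mu/\log\log\mu$ under the logistic loss, and $\mu$ under the hinge loss. The upper bounds hold for every dataset. Apart from the three leading eigenvalues, they are attained up to constants in expectation under independent sampling, so they give the worst-case generalization gap of each classifier.

**KEYWORDS:** Cross validation; Degrees of freedom; Kernel learning; Stability; Support vector machines

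## 1. Introduction

The kernel support vector machine (SVM), its squared variant and kernel logistic regression all minimize a penalized margin loss over a reproducing kernel Hilbert space $\mathcal H_K$. For data $(y_i,\mathbf x_i)_{i=1}^n$ with $y_i=\pm1$, the fit is

$$\hat f=\operatorname{argmin}_{f\in\mathcal H_K}\Big[\frac1n\sum_{i=1}^nL(y_if(\mathbf x_i))+\lambda\|f\|_{\mathcal H_K}^2\Big].\tag{1}$$

The leave-one-out fit $\hat f^{[-i]}$ is obtained by dropping the $i$th summand and keeping the factor $1/n$. Wang and Zou (2022) gave a fast and exact algorithm for all $n$ of these fits. They handled the hinge loss through the smoothed loss $L_\delta(u)$, the average of the hinge loss over $[u-\delta,u+\delta]$.

Their starting point was the formula of Golub, Heath, and Wahba (1979) for $L(u)=(1-u)^2$,

$$y_i-\hat f^{[-i]}(\mathbf x_i)=\frac{y_i-\hat f(\mathbf x_i)}{1-h_{ii}},\qquad \mathbf H=(h_{ij})=\mathbf K(\mathbf K+n\lambda\mathbf I)^{-1},\tag{2}$$

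where $\mathbf K$ is the kernel matrix. Besides saving computation, this formula limits how far the predictions can move. Write $[u]=\max\{-1,\min\{1,u\}\}$, which does not change the predicted label, and define the *leave-one-out optimism*

$$\Omega=\sum_{i=1}^n\big|[\hat f(\mathbf x_i)]-[\hat f^{[-i]}(\mathbf x_i)]\big|.$$

For every loss in this article, $\Omega/n$ is the leave-one-out error minus the training error, both measured by the clipped hinge loss $1-[u]$.

Under least squares, put $r=1-y_i\hat f(\mathbf x_i)$. By (2), the $i$th term of $\Omega$ vanishes unless $0\le r\le2$, and then it equals $\min\{r/(1-h_{ii}),2\}-r\le2h_{ii}$. Hence

$$\Omega\le2\operatorname{tr}\mathbf H=2\sum_k\frac{\hat\mu_k}{1+\hat\mu_k},\tag{3}$$

where $\hat\mu_1\ge\hat\mu_2\ge\cdots$ are the eigenvalues of $\mathbf K/(n\lambda)$. This argument underlies the distribution-free regression bounds of Forster and Warmuth (2002) and Mourtada, Vaškevičius, and Zhivotovskiy (2021). We ask which function of the spectrum takes the place of (3) for the classifiers, where no formula like (2) is available.

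Earlier work gives partial answers. The bounds of Jaakkola and Haussler (1999), Bousquet and Elisseeff (2002) and Zhang (2003) use the diagonal of $\mathbf K$ and yield $\Omega=O(\sum_k\hat\mu_k)$, which is of order $1/\lambda$ for a bounded kernel. Raginsky and Recht (2026) gave a recent deterministic treatment of the hard-margin case. Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) bounded average stability by the dimension. Their constants grow with the range of the predictions, exponentially so for the logistic loss. The span rule (Vapnik and Chapelle 2000) and approximate leave-one-out (Rad and Maleki 2020) imitate (2), but their accuracy requires conditions on the data. The logistic regression guarantees of Mourtada and Gaïffas (2022) and Qian and Xu (2026) concern predictors other than (1).

We show that the answer is $\sum_k\varphi_L(\hat\mu_k)$, with $\varphi_L$ given in Table 1. The upper bounds in the first and last rows are known. To our knowledge, both the upper and the lower bounds in the two middle rows are new.

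**Table 1.** The spectral function of each loss, and the order of the worst-case $\mathrm E\,\Omega$ for linear classifiers on the unit ball of $\mathbb R^d$, when $d\ge4$ and $\lambda\le d^{-3}$.

| Loss | $\varphi_L(\mu)$ | Unit ball |
|---|---|---|
| Least squares, $(1-u)^2$ | $\mu/(1+\mu)$ | $d$ |
| Squared hinge, $(1-u)_+^2$ | $\log(1+\log(1+\mu))$ | $d\log\log(1/\lambda)$ |
| Logistic, $\log(1+e^{-u})$ | $\dfrac{\log(1+\mu)}{\log(e+\log(1+\mu))}$ | $\dfrac{d\log(1/\lambda)}{\log\log(1/\lambda)}$ |
| Hinge, $(1-u)_+$, or $L_\delta$ with $\delta<1$ | $\mu$ | $1/\lambda$ |

Section 2 presents a lemma that substitutes for (2). Section 3 states the upper and lower bounds, and Section 4 gives examples and risk bounds. The main proofs are in the appendix. Throughout, $c$ and $C$ denote positive absolute constants.

## 2. The Leverage Lemma

Put $\ell=L/2$, $v_i=y_iK(\mathbf x_i,\cdot)/\sqrt{n\lambda}$ and $w=\sqrt{n\lambda}\,f$. Problem (1) becomes

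$$\min_w\ \sum_{i=1}^n\ell(\langle v_i,w\rangle)+\tfrac12\|w\|^2,\tag{4}$$

and the nonzero eigenvalues of $\sum_iv_i\otimes v_i$ are the nonzero $\hat\mu_k$. Let $a(u)=-\ell'(u)$, and define

$$u_i=y_i\hat f(\mathbf x_i),\qquad t_i=u_i-y_i\hat f^{[-i]}(\mathbf x_i),\qquad a_i=a(u_i),\qquad \mathrm{df}(p)=\sum_k\frac{p\hat\mu_k}{1+p\hat\mu_k}.$$

Thus $t_i$ is the margin that observation $i$ loses when it is left out, and $\mathrm{df}(p)$ is the trace of the hat matrix at penalty $\lambda/p$.

We also need the distance $\sigma(u)$ over which $a(u)$ changes by a constant factor. For the squared hinge loss, $a(u)=(1-u)_+$ and we set $\sigma(u)=1-u$. For the logistic loss, $a(u)=1/(2+2e^u)$ and we set $\sigma(u)=1$.

***Lemma 1.*** Let $L$ be the squared hinge or logistic loss. Let $T$ be a nonempty set of observations with $u_i\ge-1$ and $a_i>0$. For every $s\ge\max_{i\in T}a_i\sigma(u_i)$,

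$$\sum_{i\in T}\frac{a_it_i}{a_it_i+s}\le37\,\mathrm{df}\Big(\max_{i\in T}\frac{a_i^2}{s}\Big).$$

Lemma 1 allows arbitrarily large shifts $t_i$ and arbitrary changes in the set of support vectors. Its proof combines a curvature inequality of the self-concordance type (Bach 2010) with a sum of leverage scores, as in (3). We apply it at many scales $s$. Sums of leverage scores over several scales also appear in the sparsification of generalized linear models (Jambulapati et al. 2024).

## 3. The Worst-Case Optimism

### 3.1. Motivation

Lemma 1 counts the observations in $T$ with $a_it_i\ge s$. To bound $\Omega$, we want to cover the influential observations by as few such sets as possible.

Under the logistic loss, an observation with a large margin $U$ contributes only if $t_i>U-1$. One set can therefore cover values of $a_i$ that differ by a factor of about $U$, which is a window of margins of length about $\log U$. An eigenvalue $\mu$ matters while $U\lesssim\log\mu$, so it is counted about $\log\mu/\log\log\mu$ times.

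Under the squared hinge loss, $a_i\sigma(u_i)=a_i^2$. One set can cover all residuals between $\epsilon$ and a fixed power of $\epsilon$, so an eigenvalue is counted about $\log\log\mu$ times.

### 3.2. An Upper Bound for Every Dataset

For random data we assume that $\mathcal H_K$ is separable and $\mathrm EK(X,X)<\infty$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\mathrm E\,K(X,\cdot)\otimes K(X,\cdot)$.

***Theorem 1.*** For each loss in Table 1, every kernel, every dataset and every $\lambda>0$,

$$\Omega\le C\sum_k\varphi_L(\hat\mu_k).$$

For iid observations, $\mathrm E\,\Omega\le C\sum_k\varphi_L(\gamma_k/\lambda)$. If $\max_iK(\mathbf x_i,\mathbf x_i)\le n\lambda$, then the first three losses satisfy $\Omega\le C\operatorname{tr}\mathbf H$.

The last statement shows that the logarithmic factors can arise only under weak regularization. We now show that they do arise.

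### 3.3. A Matching Lower Bound for Independent Data

***Theorem 2.*** Fix a loss in Table 1, $\lambda>0$, and a summable sequence $\mu_1\ge\mu_2\ge\cdots\ge0$. There are a sample size, a linear kernel and a distribution with $\gamma_k/\lambda\le\mu_k$ for all $k$ such that

$$\mathrm E\,\Omega\ge c\sum_{k\ge4}\varphi_L(\mu_k).$$

For the first and last rows of Table 1, the sum may start at $k=1$.

The difficulty is to make many observations influential in a fixed dimension, and to do so for a typical sample. We build a distribution on which the classifier descends a tree. The number of times one atom is sampled determines which atom matters next, and the fit memorizes whether each atom on this path was sampled.

Let $m$ be an integer and $M=3m$. A *node* is a word of length less than $m$ over the alphabet $\{0,\dots,M\}$. Put $Z=m^{2\cdot31^m}$ for the squared hinge loss and $Z=m^{2+60m}$ for the logistic loss.

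***Lemma 2.*** Let $L$ be the squared hinge or logistic loss, and let $m$ exceed an absolute constant. There are at most $Z$ further indices, called *walls*, and for each node or wall $j$ a pair $(\kappa_j,v_j)\in\mathbb R\times\mathbb R^3$ with $|\kappa_j|,\|v_j\|\le Z^{25}$, having the following property.

Take integers $0\le N_j\le M$ for the nodes and $1\le N_j\le2Z$ for the walls, and numbers $|e_j|\le Z^{-8}$. Let $w\in\mathbb R^3$ minimize

$$\sum_jN_j\,\ell(\kappa_j+e_j+\langle v_j,w\rangle)+\tfrac12\|w\|^2.\tag{5}$$

Define a path by letting $\nu_1$ be the empty word and $\nu_{k+1}$ be $\nu_k$ followed by the letter $N_{\nu_k}$. Then for every $j\in\{\nu_1,\dots,\nu_m\}$, the margin $\kappa_j+e_j+\langle v_j,w\rangle$ is at least $1/2$ if $N_j\ge1$, and at most $-1/2$ if $N_j=0$.

If every node has probability $1/n$, then on average a constant fraction of the $m$ nodes on the path are sampled exactly once. Each of these is classified correctly in training and incorrectly when left out.

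## 4. Examples

### 4.1. Linear Classifiers

***Corollary 1.*** Let $d\ge4$ and $\lambda\le d^{-3}$, and use the linear kernel. The supremum of $\mathrm E\,\Omega$, over all $n$ and all distributions with $X$ in the unit ball of $\mathbb R^d$, is within absolute constant factors of the last column of Table 1.

### 4.2. Kernels With Decaying Eigenvalues

Theorems 1 and 2 give the exact worst-case order as $\lambda\to0$ under the usual decay conditions.

Suppose $\gamma_k\le k^{-\beta}$ for a fixed $\beta>1$. The first three losses satisfy $c\min\{\mu,1\}\le\varphi_L(\mu)\le\log(1+\mu)$, so each has worst-case order $\lambda^{-1/\beta}$. The hinge loss has order $\lambda^{-1}$.

Suppose instead $\gamma_k\le e^{-k}$, and put $b=\log(1/\lambda)$. The four rows of Table 1 then give the orders $b$, $b\log b$, $b^2/\log b$ and $e^b$.

### 4.3. Risk Bounds

For $0<\theta\le1$, a leave-one-out error with training margin at least $\theta$ contributes at least $\theta$ to $\Omega$. Let $(Y,X)$ be a new observation. Exchangeability and Theorem 1 give

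$$\mathrm P\{Y\hat f^{[-n]}(X)\le0\}\le\frac1n\mathrm E\,\#\{i:u_i<\theta\}+\frac{C}{n\theta}\sum_k\varphi_L(\gamma_k/\lambda).$$

For the squared SVM we also obtain an oracle inequality with leading constant one. It requires no bound on the kernel or on the predictions.

***Corollary 2.*** For the squared hinge loss,

$$\mathrm E\,L\big(Y[\hat f^{[-n]}(X)]\big)\le\inf_{f\in\mathcal H_K}\Big\{\mathrm E\,L(Yf(X))+\lambda\|f\|^2_{\mathcal H_K}\Big\}+\frac Cn\sum_k\log\big(1+\log(1+\gamma_k/\lambda)\big).$$

Indeed, $L$ is 4-Lipschitz on $[-1,1]$ and $L([u])\le L(u)$. The left side is therefore at most $n^{-1}\mathrm E\{\sum_iL(u_i)+4\Omega\}$. Moreover, $n^{-1}\sum_iL(u_i)$ is at most the objective of (1) at any fixed $f$.

## 5. Discussions

The squared SVM and logistic regression retain the degrees-of-freedom bound of ridge regression up to slowly growing factors, and these factors are unavoidable. Smoothness alone does not give such a bound, since $L_\delta$ has the same worst case as the hinge loss for every $\delta<1$. Lemma 1 uses curvature throughout the clipping interval, which $L_\delta$ lacks.

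The lower bound omits three eigenvalues, and its constants are far from optimized. It also chooses the sample size along with the distribution. We have not determined the worst case when both $n$ and $\lambda$ are prescribed.

## Appendix: Technical Proofs

### A.1. Proof of Lemma 1

Let $w$ solve (4), and let $w-h_i$ solve it without observation $i$. Put $\Delta_{ij}=\langle v_j,h_i\rangle$, so that $\Delta_{ii}=t_i$. The optimality conditions are $w=\sum_ja_jv_j$ and $w-h_i=\sum_{j\ne i}a(u_j-\Delta_{ij})v_j$. Subtracting them and taking the inner product with $h_i$ gives

$$\|h_i\|^2+\sum_{j\ne i}\{a(u_j-\Delta_{ij})-a(u_j)\}\Delta_{ij}=a_it_i=:q_i.\tag{6}$$

Every summand is nonnegative by convexity. For a nonincreasing loss, it follows that $t_i\ge0$ and $t_i^2\le\|v_i\|^2a_it_i$, so

$$0\le t_i\le a_i\|v_i\|^2.\tag{7}$$

Both (6) and (7) hold for the hinge loss, with subgradients in place of derivatives.

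For the two losses of the lemma, whenever $u\ge-1$ and $a(u)>0$,

$$\{a(u-\Delta)-a(u)\}\Delta\ge\frac{a(u)\Delta^2}{6(\sigma(u)+|\Delta|)}.\tag{8}$$

For the squared hinge loss, this holds because the left side is at least $\min\{\Delta^2,(1-u)|\Delta|\}$. For the logistic loss, it follows from

$$\frac{|a(u-\Delta)-a(u)|}{a(u)}=\frac{|1-e^{-\Delta}|}{e^{-u}+e^{-\Delta}}\ge\frac{\tanh(|\Delta|/2)}e\ge\frac{|\Delta|}{e(2+|\Delta|)}.$$

Fix $i\in T$ and put $S^2=\sum_{j\in T\setminus\{i\}}a_j^2\Delta_{ij}^2$. By (6) and (8),

$$6q_i\ge\sum_{j\in T\setminus\{i\}}\frac{a_j^2\Delta_{ij}^2}{s+a_j|\Delta_{ij}|}\ge\frac{S^2}{s+S}.$$

Since $6q_iS\le18q_i^2+S^2/2$, we get $S^2\le36q_i(q_i+s)$.

Let $B=\sum_{j\in T}a_j^2\,v_j\otimes v_j$. As $\|h_i\|^2\le q_i$,

$$\langle h_i,(sI+B)h_i\rangle\le sq_i+q_i^2+S^2\le37q_i(q_i+s).$$

The Cauchy–Schwarz inequality applied to $q_i=\langle a_iv_i,h_i\rangle$ now yields

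$$\frac{q_i}{q_i+s}\le37\langle a_iv_i,(sI+B)^{-1}a_iv_i\rangle.$$

The right sides sum over $T$ to $37\operatorname{tr}\{B(sI+B)^{-1}\}$. Finally, $B\preceq(\max_Ta_j^2)\sum_{j=1}^nv_j\otimes v_j$, and the lemma follows from monotonicity of eigenvalues. ∎

### A.2. Proof of Theorem 1

Least squares is covered by (3). For the hinge loss and $L_\delta$ we have $0\le a_i\le1/2$, so (7) gives $\Omega\le\frac12\sum_k\hat\mu_k$.

For the other two losses, let $\Omega_i=[u_i]-[u_i-t_i]\le\min\{t_i,2\}$. It vanishes unless $u_i\ge-1$ and $a_i>0$, so we consider only such observations.

*Squared hinge loss.* Here $0<a_i\le2$. For $r=2,1,\frac12,\dots$, apply Lemma 1 to $T_r=\{i:r/2<a_i\le r\}$ with $s=r^2$. This gives

$$\sum_{i\in T_r}\min\{t_i/r,1\}\le111\,\mathrm{df}(1).\tag{9}$$

Call $i$ *ordinary* if $\min\{t_i,2\}\le2a_i^{1/4}$. An ordinary $i\in T_r$ has $\Omega_i\le2r^{1/4}\min\{t_i/r,1\}$. Summing (9) with these weights, the ordinary observations contribute at most $C\,\mathrm{df}(1)$.

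Every other observation has $a_i<1$ and $t_i>2a_i^{1/4}$. By (9) with $r=1$, at most $111\,\mathrm{df}(1)$ of them have $a_i>1/2$. Put $\epsilon_j=2^{-(6/5)^j}$ for $j\ge0$, and group the rest according to $\epsilon_{j+1}<a_i\le\epsilon_j$. In group $j$,

$$a_it_i\ge\epsilon_{j+1}^{5/4}=\epsilon_j^{3/2}\ge a_i^2.$$

Lemma 1 with $s=\epsilon_j^{3/2}$ bounds the size of this group by $74\,\mathrm{df}(p_j)$, where $p_j=\epsilon_j^{1/2}$.

*Logistic loss.* For $-1\le u_i<3$ we have $a(3)\le a_i\le1/2$. By Lemma 1 with $s=1/2$, these observations contribute at most $C\,\mathrm{df}(1)$.

Put $U_0=3$ and $U_{j+1}=U_j+\log(U_j-1)$. If $U_j\le u_i<U_{j+1}$ and $\Omega_i>0$, then

$$t_i\ge U_j-1,\qquad a(U_j)\ge a_i\ge a(U_j)e^{-(u_i-U_j)}\ge\frac{a(U_j)}{U_j-1}.$$

Lemma 1 with $s=a(U_j)$ bounds the number of such observations by $74\,\mathrm{df}(p_j)$, where $p_j=e^{-U_j}$.

*Summation.* In both cases,

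$$\Omega\le C\Big\{\mathrm{df}(1)+\sum_{j\ge0}\mathrm{df}(p_j)\Big\}.\tag{10}$$

Both sequences satisfy $p_0\le1$ and $p_{j+1}\le2^{-1/10}p_j$. Hence

$$\sum_j\min\{1,p_j\mu\}\le\#\{j:p_j\mu\ge1\}+C\min\{1,\mu\}.$$

The count on the right is zero for $\mu\le1$. For large $\mu$, it is $O(\log\log\mu)$ in the first case. In the second case it is $O(\log\mu/\log\log\mu)$, because $U_j$ passes $1+\sqrt x$ in $O(\sqrt x)$ steps and then grows by at least $\frac12\log x$ per step. So each eigenvalue contributes at most $C\varphi_L(\hat\mu_k)$ to (10).

If $\max_iK(\mathbf x_i,\mathbf x_i)\le n\lambda$, then $t_i\le a_i$ by (7). Under the squared hinge loss all observations are then ordinary. Under the logistic loss $\Omega_i=0$ whenever $u_i\ge3$. Only the term $\mathrm{df}(1)=\operatorname{tr}\mathbf H$ remains.

*Expectation.* The mean of $\hat\Sigma=\sum_iv_i\otimes v_i$ has eigenvalues $\gamma_k/\lambda$, with an orthonormal basis of eigenvectors $\phi_k$. For the concave function $g(x)=px/(1+px)$, two applications of Jensen's inequality give

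$$\mathrm E\,\mathrm{df}(p)=\mathrm E\sum_k\langle\phi_k,g(\hat\Sigma)\phi_k\rangle\le\mathrm E\sum_kg(\langle\phi_k,\hat\Sigma\phi_k\rangle)\le\sum_kg(\gamma_k/\lambda).$$

Take expectations in (3) and (10), and repeat the summation. For the last row of Table 1, use $\mathrm E\sum_k\hat\mu_k=\sum_k\gamma_k/\lambda$. ∎

### A.3. Proof of Lemma 2

All estimates below hold once $m$ exceeds an absolute constant. A node of length $k-1$ has *level* $k$, and a word of length $m$ is a *leaf*. We place a point in the plane for each leaf. We then construct walls that steer the solution to the point selected by the counts.

*Step 1: Parameters.* Let $Q=m^2$ and $\alpha_1=1/Q$. For $k=1,\dots,m$, define $b_k$ by $a(b_k)=\alpha_k$, and put

$$\sigma_k=\sigma(b_k),\qquad\rho_k=\min\{\sigma_k,1/Q\},\qquad\alpha_{k+1}=\alpha_k\rho_k^{30}.$$

Thus $\rho_k=\alpha_k$ for the squared hinge loss and $\rho_k=1/Q$ for the logistic loss. In both cases $Z=1/\alpha_{m+1}$ and $3/4\le b_k\le Q-2$. On $[b_k,\infty)$, the function $a$ lies in $[0,\alpha_k]$ and is $(\alpha_k/\sigma_k)$-Lipschitz.

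The intended margin of a level-$k$ node sampled $N$ times is

$$u_{k,0}=-1,\qquad u_{k,N}=b_k+N\sigma_kQ^{-3}\quad(1\le N\le M).$$

Put $P_{k,N}=\sqrt{1+u_{k,N}}\le\sqrt Q$. For $N\ne N'$,

$$|u_{k,N}-u_{k,N'}|\ge\rho_k^4,\qquad4\rho_k^5\le|P_{k,N}-P_{k,N'}|\le|u_{k,N}-u_{k,N'}|.\tag{11}$$

*Step 2: Geometry.* Each word $\nu$ receives affine coordinates $(\xi_\nu,\eta_\nu)$ on $\mathbb R^2$, and the empty word receives the standard ones. If $\nu$ has level $k$, write $\rho=\rho_k$ and $P=P_{k,N}$, and define the coordinates of its child $\nu N$ by

$$\xi_\nu=P+\rho^{20}\xi_{\nu N},\qquad\eta_\nu=P^2+2P\rho^{20}\xi_{\nu N}+\rho^{26}\eta_{\nu N}.\tag{12}$$

Equivalently,

$$\xi_{\nu N}=\rho^{-20}(\xi_\nu-P),\qquad\eta_{\nu N}=\rho^{-26}(\eta_\nu-2P\xi_\nu+P^2).\tag{13}$$

In the maximum norm, the map (12) is $\rho^{19}$-Lipschitz and the map (13) is $\rho^{-27}$-Lipschitz.

The margin function of node $\nu$ will be $A_\nu=\eta_\nu-1$. Each use of (13) enlarges the sum of the absolute coefficients by a factor of at most $\rho^{-28}$, so this sum is at most $Z$ for $A_\nu$.

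For a leaf $\omega=(\omega_1,\dots,\omega_m)$, let $z_\omega$ be the origin of its coordinates. Let $\nu$ be its level-$k$ ancestor and $N=\omega_k$. Backward induction in (12) shows that both coordinates of $z_\omega$ at $\nu$ lie in $[0,2Q]$, and that

$$0\le\xi_\nu(z_\omega)-P_{k,N}\le\rho_k^{17},\qquad0\le A_\nu(z_\omega)-u_{k,N}\le\rho_k^{17}.\tag{14}$$

We claim that

$$A_{\nu'}(z_\omega)\ge Q^{16}-1\quad\text{for every node }\nu'\text{ that is not an ancestor of }\omega.\tag{15}$$

Evaluate all coordinates at $z_\omega$, and take $N'\ne N$. By (11) and (14), $|\xi_\nu-P_{k,N'}|\ge2\rho_k^5$ and $|\eta_\nu-\xi_\nu^2|\le\rho_k^{16}$. Hence (13) gives $\eta_{\nu N'}\ge\frac12\rho_k^{-26}(\xi_\nu-P_{k,N'})^2$. The coordinates at $\nu N'$ therefore satisfy

$$\eta\ge\max\{Q|\xi|,Q^{16}\}.$$

This condition passes from a word to all its children. Indeed, it implies $\eta-2P\xi+P^2\ge\eta/2\ge|\xi-P|$, and we can apply (13). This proves (15).

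*Step 3: A convex potential.* Let $A_{\omega,k}$ be the margin function of the level-$k$ ancestor of $\omega$. Define

$$\Lambda_\omega(z)=\sum_{k=1}^m\omega_k\,\ell(A_{\omega,k}(z)),\qquad g_\omega=-\nabla\Lambda_\omega(z_\omega).$$

Let $\beta_{k,0}=0$ and $\beta_{k,N}-\beta_{k,N-1}=(N-\frac12)\alpha_k(u_{k,N}-u_{k,N-1})$. Put

$$\chi_{k,N}(u)=\beta_{k,N}-N\{\ell(u)-\ell(u_{k,N})\},\qquad\psi_\omega=\sum_{k=1}^m\chi_{k,\omega_k}(A_{\omega,k}(z_\omega)).$$

The $k$th summand of $\psi_\omega$ has absolute value at most $2Q^2\alpha_k$. We claim that any two leaves satisfy

$$\psi_{\omega'}-\psi_\omega-\langle g_\omega,z_{\omega'}-z_\omega\rangle\ge\|z_{\omega'}-z_\omega\|_\infty/Z.\tag{16}$$

Suppose the leaves first differ in position $k$, with letters $N=\omega_k$ and $N'=\omega'_k$. Put $u=A_{\omega,k}(z_\omega)$, $u'=A_{\omega,k}(z_{\omega'})$ and $D=|u-u'|$. By (11) and (14), $\rho_k^4/2\le D\le2Q$, and the two points are at distance at most $2D$ in the coordinates of their common level-$k$ ancestor. We split the left side of (16) by levels.

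(i) Level $k$ contributes $\chi_{k,N'}(u')-\chi_{k,N}(u)-Na(u)(u'-u)$. The Lipschitz bound on $a$ gives

$$(N-\tfrac14)\alpha_k\le Na(u)\le N\alpha_k.$$

The polygon through the points $(u_{k,j},\beta_{k,j})$ has slopes at least $(N+\frac12)\alpha_k$ to the right of $u_{k,N}$, and at most $(N-\frac12)\alpha_k$ to its left. Therefore

$$\beta_{k,N'}-\beta_{k,N}-Na(u)(u_{k,N'}-u_{k,N})\ge\tfrac14\alpha_k|u_{k,N'}-u_{k,N}|.$$

By (14), the contribution of level $k$ differs from this left side by at most $4M\alpha_k\rho_k^{17}$. So it is at least $\alpha_kD/5$.

(ii) At a level $j<k$, the leaves share both the node and the letter. The contribution is $-\omega_j$ times the first-order Taylor remainder of $\ell$ between two margins. These margins differ by at most $2D\prod_{i=j}^{k-1}\rho_i^{19}$, and both are at least $b_j$ when $\omega_j\ge1$. The contribution thus has absolute value at most

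$$\frac{2M\alpha_jD^2}{\sigma_j}\prod_{i=j}^{k-1}\rho_i^{38}=\frac{2M\alpha_kD^2}{\sigma_j}\prod_{i=j}^{k-1}\rho_i^{8}\le4Q^{-5}\alpha_kD.$$

(iii) At a level $j>k$, the term coming from $g_\omega$ has absolute value at most

$$2M\alpha_jD\prod_{i=k}^{j-1}\rho_i^{-27}=2M\alpha_kD\prod_{i=k}^{j-1}\rho_i^3\le2Q^{-2}\alpha_kD.$$

The summands of $\psi_\omega$ and $\psi_{\omega'}$ at all these levels total at most $8Q^2\alpha_{k+1}$ in absolute value.

Adding (i)–(iii), the left side of (16) is at least $\alpha_kD/6\ge2Q\alpha_{k+1}\ge2Q/Z$. Both points lie in $[0,2Q]^2$, so (16) follows.

As in Rockafellar's (1966) construction of a convex function from its subgradients, set

$$\Psi(z)=\max_\omega\big\{\psi_\omega+\langle g_\omega,z-z_\omega\rangle+\|z-z_\omega\|_\infty/Z\big\}.$$

By (16), $\Psi(z_\omega)=\psi_\omega$. The function $\Psi$ is the maximum of $4(M+1)^m\le Z$ affine functions, each with absolute coefficients summing to at most $Z^2$. These affine functions index the walls.

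*Step 4: The walls.* Let $R=Z^8$, and write $w=(z/R,\ R+\zeta/R)$ with $z\in\mathbb R^2$ and $\zeta\in\mathbb R$. Give node $\nu$ the margin $A_\nu(z)$, and give the wall with affine function $F$ the margin $R(\zeta-F(z))$. These margins are affine in $w$, and they define pairs $(\kappa_j,v_j)$ bounded by $Z^{25}$. Up to an additive constant, the objective (5) is

$$J(z,\zeta)=\zeta+\frac{\|z\|^2+\zeta^2}{2R^2}+\sum_\nu N_\nu\ell(A_\nu(z)+e_\nu)+\sum_FN_F\,\ell(R(\zeta-F(z))+e_F).$$

Let $\omega=(N_{\nu_1},\dots,N_{\nu_m})$ and $J_0=\psi_\omega+\Lambda_\omega(z_\omega)$. Consider the point $(z_\omega,\psi_\omega+Z^{-4})$. By (15) and the identity $\Psi(z_\omega)=\psi_\omega$, every wall and every node off the path has margin at least $Q^{16}-2$ there. Their total count is at most $3Z^2$. Each has loss zero in the squared hinge case, and at most $e^{2-Q^{16}}\le Z^{-6}$ in the logistic case. Since $|\psi_\omega|\le4Q$ and $|e_\nu|\le1/R$,

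$$\min J\le J_0+CZ^{-4}.$$

For a lower bound at an arbitrary $(z,\zeta)$, we keep only $\zeta$, the nodes on the path, and one copy of a wall with $F(z)=\Psi(z)$. Both losses satisfy $\ell(u)\ge(-u)_+/2\ge-u/R$, so $\zeta$ and this wall together give at least $\Psi(z)-R^{-2}$. Bounding each loss on the path by its tangent at $A_{\omega,k}(z_\omega)$ gives

$$J(z,\zeta)\ge\Psi(z)+\Lambda_\omega(z_\omega)-\langle g_\omega,z-z_\omega\rangle-CZ^{-4}\ge J_0+\frac{\|z-z_\omega\|_\infty}Z-CZ^{-4}.$$

The minimizer therefore satisfies $\|z-z_\omega\|_\infty\le CZ^{-3}$. By (14), the margin of $\nu_k$ is within $CZ^{-2}+\rho_k^{17}$ of $u_{k,\omega_k}$. The latter equals $-1$ if $\omega_k=0$ and is at least $3/4$ otherwise. ∎

### A.4. Proof of Theorem 2

It suffices to specify $n$ and the distribution of the vector $v$ in (4). Taking $Y$ to be an independent random sign and $X=\sqrt{n\lambda}\,Yv$ realizes this distribution with the linear kernel. The numbers $\gamma_k/\lambda$ are then the eigenvalues of $n\,\mathrm E\,vv^\top$.

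Since $\varphi_L(\mu)\le\mu$, the series in the theorem converges. At the cost of a factor of two, we may assume that $\mu_k=0$ for all $k$ beyond some $d$. Let $\mathbf e_k$ denote the coordinate vectors.

*Hinge loss and $L_\delta$.* Let $v=\pm\sqrt{d\mu_k/n}\,\mathbf e_k$, with the sign and $k\le d$ uniform. Consider the vectors $\frac12\sum_jv_j$ and $\frac12\sum_{j\ne i}v_j$ for $i\le n$. As $n\to\infty$, their largest absolute margin tends to zero in probability. Since $a=1/2$ near zero, they are the exact solutions with probability tending to one. In that case $\Omega=\frac12\sum_i\|v_i\|^2$, which tends to $\frac12\sum_k\mu_k$ in probability.

*Bounded eigenvalues.* For the other three losses, take $n>d$. Let $v=\sqrt{\mu_k}\,\mathbf e_k$ with probability $1/n$ for each $k\le d$, and $v=0$ otherwise. The $k$th atom is sampled exactly once with probability at least $1/e$. Its leave-one-out margin is then zero, while its training margin solves $u=\mu_ka(u)$ and is at least $\min\{1/2,\mu_ka(1/2)\}$. Thus

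$$\mathrm E\,\Omega\ge c\sum_k\min\{\mu_k,1\}.\tag{17}$$

This settles least squares. For the squared hinge and logistic losses, it handles the part of the sum with $\mu_k<\mu_*$, for any absolute constant $\mu_*$.

*Large eigenvalues.* Take $\mu_*$ large, and let $G$ be the number of $g\ge1$ with $\mu_{3g+1}\ge\mu_*$. We may assume $G\ge1$. The remaining part of the sum is at most $3\sum_{g\le G}\varphi_L(\mu_{3g+1})$.

For $g\le G$, let $m_g$ be the largest $m$ whose value of $Z$ satisfies $Z^{53}\le\mu_{3g+1}$, and call this value $Z_g$. The definition of $Z$ gives $m_g\ge c\,\varphi_L(\mu_{3g+1})$. Put

$$Z=Z_1,\qquad n=G^2Z^{130},\qquad W^2=n\,a(1/2)/2.$$

We work in $\mathbb R\times(\mathbb R^3)^G$, where the first coordinate supplies the offsets of Lemma 2. Apply that lemma with $m=m_g$ in block $g$. Each node or wall $j$ becomes an atom with first coordinate $\kappa_j/W$, with $v_j$ in block $g$, and with zeros elsewhere. Nodes have probability $1/n$ and walls have probability $Z_g/n$. All remaining probability goes to the *anchor* atom $(1/(2W),0,\dots,0)$.

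We first check the spectrum. The expected number of observations in block $g$ is at most $2Z_g^2$. So the $g$th diagonal block of $n\,\mathrm E\,vv^\top$ has norm at most $2Z_g^{52}$, and the first diagonal entry is at most $4$. Only the first row and column have entries outside these blocks, so the matrix is dominated by twice its block-diagonal part. For each $g\le G$, its $(3g-2)$th eigenvalue is therefore at most $4Z_g^{52}\le\mu_{3g+1}$. This gives $\gamma_k/\lambda\le\mu_k$ for all $k$.

Next we control the offsets. Let $n'$ be the number of observations other than anchors. By Markov's inequality, the event $\mathcal E=\{n'\le200GZ^2\}$ has probability at least $0.99$. Consider the full fit, or a fit with one non-anchor observation deleted. Its first coordinate $w_0$ satisfies

$$w_0-\frac{n-n'}{2W}\,a\Big(\frac{w_0}{2W}\Big)=\frac1W\sum_ja_j\kappa_j,$$

where $j$ ranges over the retained non-anchor observations and $a_j$ is evaluated at that fit. Here $a_j\le\sqrt n$. This is immediate for the logistic loss, and follows by comparison with $w=0$ for the squared hinge loss. As a function of $w_0$, the left side has slope at least one and equals $Wn'/n$ at $W$. On $\mathcal E$, therefore,

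$$|w_0/W-1|\le\frac{n'}n+\frac{n'\sqrt n\,Z^{25}}{W^2}\le CZ^{-38}.$$

Given $w_0$, the objective separates over the blocks. Each block solves (5) with $e_j=\kappa_j(w_0/W-1)$, and $|e_j|\le CZ^{-13}\le Z_g^{-8}$.

Let $\mathcal E_g$ be the event that the counts in block $g$ lie in the ranges required by Lemma 2. Write $m=m_g$ and $M=3m$. A union bound and the Chernoff bound give

$$\mathrm P(\mathcal E_g^c)\le\frac{(M+1)^m}{(M+1)!}+2Z_ge^{-Z_g/3}\le0.01.$$

Suppose that $\mathcal E\cap\mathcal E_g$ holds and $N_{\nu_k}=1$. Deleting that observation keeps the counts in range. It also keeps $\nu_k$ on the path, since the counts of its ancestors do not change. By Lemma 2, its margin falls from at least $1/2$ to at most $-1/2$, so it contributes at least one to $\Omega$.

Finally, condition on the counts of $\nu_1,\dots,\nu_{k-1}$, all at most $M$, and let $s\le mM$ be their sum. Then $N_{\nu_k}$ is binomial with parameters $n-s$ and $1/(n-k+1)$, and equals one with probability at least $1/3$. Hence

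$$\mathrm P(\{N_{\nu_k}=1\}\cap\mathcal E\cap\mathcal E_g)\ge0.99/3-0.02>0.3.$$

Summing over $k$ and $g$ gives

$$\mathrm E\,\Omega\ge0.3\sum_{g\le G}m_g\ge c\sum_{g\le G}\varphi_L(\mu_{3g+1}).$$

The better of this construction and (17) proves the theorem. ∎

### A.5. Proof of Corollary 1

The upper bounds follow from Theorem 1, because $\sum_k\gamma_k\le1$ and at most $d$ of the $\gamma_k$ are nonzero.

For the hinge loss and $L_\delta$, use the first construction of Section A.4 with the single eigenvalue $\mu_1=1/\lambda$. It has $\|X\|=1$.

For the other losses, use (17) with $n=d+1$ and $\mu_1=\dots=\mu_d=1$. This gives $\mathrm E\,\Omega\ge cd$ with $\|X\|^2\le(d+1)\lambda\le1$. It settles least squares, and also the two remaining losses when $\lambda$ exceeds an absolute constant.

For smaller $\lambda$, use $G=\lfloor(d-1)/3\rfloor$ identical blocks, with $m$ the largest integer for which $Z^{600}\le1/\lambda$. Then $\mathrm E\,\Omega\ge0.3Gm\ge c\,d\,\varphi_L(1/\lambda)$. Since $G^2\lambda\le\lambda^{1/3}\le Z^{-200}$, we have $\|X\|^2\le2n\lambda Z^{50}=2G^2\lambda Z^{180}\le1$. ∎
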